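\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ii}{{\rm i}}
\newcommand{\F}{{\rm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Unconditionally convergent $H^2$ reconstruction of\\ reduced stable positive network systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $H^2$ optimal reduction of a stable positive network system under a prescribed interconnection structure. Sato's method for this problem searches a fixed box of stable Metzler matrices, and it is known to converge if its iterates are bounded, controllable, and observable. We remove both the box and these hypotheses. The key result is that a reduced model either lies in a compact set, up to diagonal scaling, or has a node that can be removed at a prescribed small cost. This leads to a projected gradient method with explicit step sizes whose whole sequence converges to a stationary point from every initial model. If the diagonal entries are bounded below, as in Sato's problem, or if the interconnection graph is transitive, then no edge is added, the iteration complexity is polynomial, and a global minimizer exists. In the remaining case the limit is stationary on a Kron reduction of the graph, and an example shows that a change of graph cannot be avoided.
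\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ reduced} model of a positive network is easiest to interpret when it is again stable and positive and its edges come from the original network. Clustering \cite{ishizaki} and Kron reduction \cite{dorfler} produce models of this kind, but their weights are not $H^2$ optimal in general. It is therefore natural to keep the reduced graph and optimize the weights.

Misawa and Sato \cite{misawa} formulated this reconstruction problem and applied a Riemannian augmented Lagrangian method, whose iterates need not be feasible. Sato \cite{sato} obtained feasible iterates by confining the state matrix to a box built from the Perron vectors of an irreducible initial matrix. By \cite[Theorem 4]{sato}, the resulting cyclic projected gradient method converges to a stationary point of the box-constrained problem. This requires the generated sequence to be bounded, controllable, and observable, and two constants in the step size to be large enough. These conditions are not verified there. For a moment matching parametrization of networks, Necoara and Ionescu \cite{necoara} give a sublinear rate for the gradient mapping and local convergence near a nondegenerate minimizer. We know of no result for the problem of \cite{misawa} that gives convergence of the iterates from every initial model.

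The obstacle is that the $H^2$ error has noncompact sublevel sets, even after diagonal scalings are factored out. A pole may approach zero or infinity while the error stays bounded. We show that positivity allows the responsible node to be removed in both cases.

Our contributions are the following.
\begin{itemize}
\item[(i)] For each $\eta>0$, we find a compact set outside which a normalized model of bounded error can lose a node at a cost of at most $\eta$ (Theorem \ref{thm:compact}). The existence of globally optimal positive reduced models follows (Theorem \ref{thm:exist}).
\item[(ii)] We give a projected gradient method without line search that converges from every initial model (Theorem \ref{thm:main}). Boundedness, controllability, observability, and irreducibility are not assumed. Of the box in \cite{sato}, only the lower bound on the diagonal is kept, and the number of iterations needed for approximate stationarity is polynomial. That lower bound can also be dropped, at the price of Kron fill-in when the graph is not transitive.
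\item[(iii)] We give a network on which our method converges to zero error, although every model in the box of \cite{sato} has relative error at least about $1/\sqrt2$. A second network shows that fill-in cannot be avoided in general once the diagonal bound is dropped.
\end{itemize}

Section \ref{sec:pre} recalls the earlier problems. Section \ref{sec:set} constructs the compact set and states our problem. Section \ref{sec:ana} derives the step size, and Section \ref{sec:alg} presents the algorithm and the main theorem. The examples are in Section \ref{sec:ex}, and Section \ref{sec:con} concludes.

{\it Notation:} Inequalities and absolute values of matrices are entrywise. The vector of ones is $\one$, the $i$th unit vector is $e_i$, and $\ii$ is the imaginary unit. We write $\|\cdot\|_\F$ for the Frobenius norm and $\|\cdot\|_2$ for the Euclidean and spectral norms. For transfer functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $H^2$ norm and inner product. They equal the $L^2$ norm and inner product of the impulse responses, so the Cauchy--Schwarz inequality gives
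\begin{align}
2s\|H(s)\|_\F^2\le\|H\|^2\qquad(s>0).\label{eq:point}
\end{align}

\section{Preliminaries}\label{sec:pre}

\subsection{Assumptions}

The original system is
\begin{align*}
\dot x=A_ox+B_ou,\qquad y=C_ox,
\end{align*}
with $n$ states, $m$ inputs, and $p$ outputs. We assume that it is an asymptotically stable positive network (ASPN):
\begin{enumerate}
\item $A_o$ is stable, i.e., its eigenvalues have negative real parts.
\item $A_o$ is Metzler, i.e., nonnegative off the diagonal, and $B_o,C_o\ge0$.
\end{enumerate}
Its transfer function is $G$, and its impulse response is $g\ge0$.

\subsection{Initial Reduced Network Model}

A \emph{model} is an ASPN $\Sigma=(A,B,C)$ with $m$ inputs, $p$ outputs, and at most $r$ states, called nodes. We put $R(s):=(sI-A)^{-1}$, $G_\Sigma:=CRB$, and
\begin{align*}
f(\Sigma):=\tfrac12\|G-G_\Sigma\|^2 .
\end{align*}
The model without nodes is allowed and has $G_\Sigma=0$.

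A \emph{pattern} $\cP$ is a directed graph on the nodes, inputs, and outputs, with edges of the forms $j\to i$ $(i\ne j)$, $u_l\to i$, and $j\to y_k$. The weights of these edges are $A_{ij}$, $B_{il}$, and $C_{kj}$. A model is \emph{on} $\cP$ if the weights of all absent edges are zero. For $\gamma\in(0,\infty]$, let $\cM(\cP,\gamma)$ be the set of models on $\cP$ with $A_{ii}\ge-\gamma$ for all $i$.

We are given a pattern $\cP_0$ with $r$ nodes and an initial model $\Sigma^{(0)}\in\cM(\cP_0,\gamma)$, both arbitrary. In \cite{misawa,sato}, they come from the binary membership matrix $\Pi\in\mathbb R^{n\times r}$ of a clustering:
\begin{align}
\begin{split}
A^{(0)}&=(\Pi^\top\Pi)^{-1}\Pi^\top A_o\Pi-\alpha I,\\
B^{(0)}&=(\Pi^\top\Pi)^{-1}\Pi^\top B_o,\qquad C^{(0)}=C_o\Pi.
\end{split}\label{eq:cluster}
\end{align}
Here $\alpha\ge0$ makes $A^{(0)}$ stable, and $\cP_0$ consists of the edges of nonzero weight.

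To \emph{delete} node $i$ from a pattern is to remove it together with its edges. To \emph{eliminate} node $i$ is to add an edge $a\to b$ for every path $a\to i\to b$, except for loops and edges from an input to an output, and then to delete $i$. A \emph{Kron reduction} of $\cP_0$ is the result of any sequence of these two operations, possibly none. Each of its edges corresponds to a directed path of $\cP_0$.

A pattern is \emph{transitive} if no elimination adds an edge. This property is inherited under deletion. The complete pattern, which corresponds to positive model reduction without sparsity constraints, is transitive.

\subsection{Reconstruction Problems in \cite{misawa} and \cite{sato}}

The problem of \cite{misawa} is the following.
\begin{framed}\noindent
{\bf Problem 0}: Minimize $f$ over $\cM(\cP_0,\infty)$.
\end{framed}

In \cite{sato}, $A^{(0)}$ is irreducible. Let $\mu_1<0$ be its dominant eigenvalue, with positive right and left eigenvectors $v_1,w_1$ such that $w_1^\top v_1=1$. For $0<\epsilon\le-\mu_1$ and $\gamma<\infty$, Problem 0 is replaced there by the following.
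\begin{framed}\noindent
{\bf Problem 1}: Minimize $f$ over those $\Sigma\in\cM(\cP_0,\gamma)$ for which $A\le A^{(0)}-(\mu_1+\epsilon)v_1w_1^\top$.
\end{framed}

The function $f$ is rational on the open set where $A$ is stable. As recalled in \cite{sato}, its gradient is
\begin{gather*}
\nabla_Af=QP+Y^\top X,\qquad \nabla_Bf=QB+Y^\top B_o,\\
\nabla_Cf=CP-C_oX,
\end{gather*}
where $P$ and $Q$ are the controllability and observability Gramians of $\Sigma$, and
\begin{align}
A_oX+XA^\top=-B_oB^\top,\quad A_o^\top Y+YA=C_o^\top C.\label{eq:syl}
\end{align}

\section{Problem Setting}\label{sec:set}

\subsection{Normalized models}

We call a model \emph{normalized} if
\begin{align}
\one^\top A+\one^\top C=0.\label{eq:normal}
\end{align}
Such a model is a compartmental network whose material leaves only through the outputs. The scaling in the next lemma is known from the correspondence between positive systems and phase-type distributions \cite{commault}. For any model, put
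\begin{align*}
Z:=-A^{-1}\ge0,\qquad T:=\tr Z,\qquad d:=\max_i(-A_{ii}),
\end{align*}
with $T=d=0$ if there are no nodes.

\begin{lemma}\label{lem:normal}
Let $\Sigma$ be a model and $w^\top:=\one^\top CZ$. Delete the nodes with $w_j=0$. On the remaining nodes, replace $(A,B,C)$ by $(WAW^{-1},WB,CW^{-1})$, where $W:=\diag(w)$. The result is a normalized model with the same transfer function. The remaining nodes keep their edges and diagonal entries.
\end{lemma}
\begin{proof}
We have $w\ge0$ and $w^\top A+\one^\top C=0$. If $w_j=0$, column $j$ of this identity shows that $Ce_j=0$ and that $A_{ij}=0$ whenever $w_i>0$. Thus the deleted nodes do not affect the output. The identity remains true on the other nodes, and the scaling turns it into \eqref{eq:normal}.
\end{proof}

We call this operation \emph{normalization}. The next lemma shows that only $T$ and $d$ can make a normalized model of bounded error degenerate.

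\begin{lemma}\label{lem:basic}
Every model satisfies $Z_{ii}\ge1/d$ and
\begin{align}
R(s)\ge(1-sT)Z\qquad(s\ge0).\label{eq:res}
\end{align}
A normalized model also satisfies $(e^{At})_{ij}\le1$, $Z_{ij}\le Z_{ii}$, and
\begin{align}
\|B\|_\F\le\|B^\top\one\|_2\le2\sqrt{pT}\,\|G_\Sigma\|.\label{eq:B}
\end{align}
The normalized models on a given pattern for which $T$, $d$, and $\|B\|_\F$ do not exceed given constants form a compact set.
\end{lemma}
\begin{proof}
See Appendix \ref{app:basic}.
\end{proof}

\subsection{Compact subset of normalized models}

Let $\Sigma$ be normalized, let $i$ be a node, and let $J$ be the set of the other nodes. When $T$ is large, we choose $i$ with the largest $Z_{ii}$ and delete it. This gives $(A_{JJ},B_J,C_J)$, where $B_J$ and $C_J$ are the rows of $B$ and the columns of $C$ indexed by $J$.

When $d$ is large, we choose $i$ with $-A_{ii}=d$ and eliminate it. Put
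\begin{gather}
a:=A_{Ji}/d,\quad v:=A_{iJ}^\top/d,\quad b:=B^\top e_i,\quad c:=Ce_i/d,\nonumber\\
\hat A:=A_{JJ}+d\,av^\top,\qquad \hat B:=B_J+ab^\top,\nonumber\\
\hat C:=C_J+d\,cv^\top,\qquad E:=I+\diag(v),\nonumber\\
{\rm el}(\Sigma):=(\hat AE^{-1},\hat B,\hat CE^{-1}).\label{eq:el}
\end{gather}
By Lemma \ref{lem:el} in the Appendix, ${\rm el}(\Sigma)$ is a normalized model on the pattern with $i$ eliminated. It is a Kron reduction in which $E$ passes the storage of node $i$ to its predecessors. This idea is familiar for RC circuits \cite{sheehan} and for chains with detailed balance \cite{ullah,iwata}. Here we need error bounds that hold uniformly over directed networks.

If $\Sigma$ has $q\ge1$ nodes, its \emph{candidates} are the successive eliminations ${\rm el}(\Sigma),{\rm el}^2(\Sigma),\dots,{\rm el}^q(\Sigma)$. If its pattern is transitive, we add one more candidate. With ${\rm el}(\Sigma)=(A',B',C')$, it is
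\begin{align}
(A',(I-\tau A')^{-1}B',C'),\qquad\tau:=(T^3/d)^{1/8}.\label{eq:smooth}
\end{align}
The new input matrix is nonnegative, and its $(j,l)$ entry is positive only if there is a path from $u_l$ to $j$. By transitivity, \eqref{eq:smooth} is a normalized model on the same pattern as ${\rm el}(\Sigma)$.

\begin{theorem}\label{thm:compact}
Let $\eta>0$ and $F\ge0$, and define
\begin{align}
T_\eta:=\frac{5r^2\|G(0)\|_\F^2}{\eta},\qquad N:=\|G\|+\sqrt{2F}.\label{eq:TN}
\end{align}
Let $\Sigma$ be a normalized model on a pattern $\cP$ with at least one node.
\begin{enumerate}
\item If $T>T_\eta$, then deleting a node with the largest $Z_{ii}$ increases $f$ by at most $\eta$.
\item There is $\Gamma_*<\infty$, depending only on $G,r,\eta,F$, with the following property. If $f(\Sigma)\le F$, $T\le T_\eta$, and $d\ge\Gamma_*$, then some candidate $\Sigma'$ satisfies $f(\Sigma')\le f(\Sigma)+\eta$. For transitive $\cP$, one can take
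\begin{align}
\Gamma_*=T_\eta^3\big(\|\dot g\|_{L^2}+4pN\big)^8\Big(1+\frac{N+1}{\eta}\Big)^8.\label{eq:Gamma}
\end{align}
\item For $\Gamma<\infty$, the set $\cK(\cP,\Gamma)$ of normalized models on $\cP$ with $f\le F$, $T\le T_\eta$, and $d\le\Gamma$ is compact.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:compact}.
\end{proof}

\subsection{Reconstruction problem without the box}

\begin{framed}\noindent
{\bf Problem 2}: Given $\gamma\in(0,\infty]$, minimize $f$ over $\cM(\cP_0,\gamma)$.
\end{framed}
For $\gamma=\infty$, this is Problem 0. For $\gamma<\infty$, its feasible set contains that of Problem 1 for every $\epsilon$ and every initial model on $\cP_0$.

Near each of its points, $\cM(\cP,\gamma)$ coincides with a polyhedron. We measure stationarity by
\begin{align*}
\chi(\Sigma):=\max_{\Delta}\ -{\rm D}f(\Sigma)[\Delta],
\end{align*}
where $\Delta=(\Delta_A,\Delta_B,\Delta_C)$ has Frobenius norm at most one and $\Sigma+t\Delta\in\cM(\cP,\gamma)$ for small $t>0$. A model is \emph{stationary} if $\chi(\Sigma)=0$. This is equivalent to the subdifferential condition used in \cite{sato}.

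\begin{remark}\label{rem:pad}
Suppose that $\cP$ arises from $\cP_0$ by deletions only. We identify $\Sigma\in\cM(\cP,\gamma)$ with the element of $\cM(\cP_0,\gamma)$ in which the deleted nodes are isolated and have their initial diagonal entries. This changes neither $f$ nor $\chi$. Indeed,
\begin{align}
{\rm D}G_\Sigma[\Delta]=\Delta_CRB+CR\Delta_ARB+CR\Delta_B,\label{eq:DG}
\end{align}
and the rows of $RB$ and the columns of $CR$ vanish at isolated nodes. Hence every partial derivative of $f$ that involves such a node is zero.
\end{remark}

\begin{theorem}\label{thm:exist}
If $\gamma<\infty$ or $\cP_0$ is transitive, then Problem 2 has a global minimizer. For every $\cP_0$, the function $f$ attains its infimum over the models on Kron reductions of $\cP_0$.
\end{theorem}
\begin{proof}
Consider the finite family of patterns obtained from $\cP_0$ by deletions if $\gamma<\infty$, and by deletions and eliminations if $\gamma=\infty$. The two families coincide when $\cP_0$ is transitive. By Remark \ref{rem:pad}, it suffices to show that the infimum $f_*$ of $f$ over the corresponding sets $\cM(\cP,\gamma)$ is attained.

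Among the patterns with infimum $f_*$, take $\cP$ with the fewest nodes. We may assume that it has a node. Choose $\eta>0$ so that every pattern of the family with fewer nodes has infimum greater than $f_*+2\eta$, and put $F:=f_*+\eta$. A model in $\cM(\cP,\gamma)$ with $f\le F$ loses no node under normalization. By 1) and 2) of Theorem \ref{thm:compact}, its normalization lies in $\cK(\cP,\gamma)$ if $\gamma<\infty$, and in $\cK(\cP,\Gamma_*)$ otherwise. These sets are compact.
\end{proof}

\section{Theoretical analysis}\label{sec:ana}

Fix a pattern with at least one node, and let $z$ be the vector of its edge weights. Equation \eqref{eq:normal} determines the diagonal of $A$ as a linear function of $z$. Let $\varphi(z)$ be the resulting value of $f$, defined when $A$ is stable. The entries of $\nabla\varphi$ are
\begin{align*}
(\nabla_Af)_{ij}-(\nabla_Af)_{jj},\ \ (\nabla_Bf)_{il},\ \ (\nabla_Cf)_{kj}-(\nabla_Af)_{jj}.
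\end{align*}
The normalized models in $\cM(\cP,\gamma)$ are the stable points of
\begin{align*}
\Omega:=\Big\{z\ge0\ \Big|\ \sum_{i\ne j}A_{ij}+\sum_kC_{kj}\le\gamma\ \text{ for all }j\Big\}.
\end{align*}
This set is a product of simplices and orthants, so the projection onto it is elementary. Let $N_\Omega(z)$ be its normal cone, and put $\chi_\Omega(z):=\dist(-\nabla\varphi(z),N_\Omega(z))$.

We first check that the constraint \eqref{eq:normal} creates no spurious stationary points.

\begin{lemma}\label{lem:transfer}
A normalized $\Sigma\in\cM(\cP,\gamma)$ with weights $z$ satisfies
\begin{align*}
\chi(\Sigma)\le(1+2\ell\|Z\|_2\|z\|_2)\,\chi_\Omega(z),\qquad\ell:=1+\sqrt{r+p}.
\end{align*}
\end{lemma}
\begin{proof}
Let $\Delta$ be admissible in the definition of $\chi$. Normalize $\Sigma+t\Delta$ for small $t\ge0$. The scaling vector $w(t)$ is smooth, with $w(0)=\one$ and $\dot w(0)^\top=(\one^\top\Delta_A+\one^\top\Delta_C)Z$. Thus no node is deleted, and $\|\dot w(0)\|_2\le\ell\|Z\|_2$. We obtain a smooth curve $z(t)\in\Omega$ with $\varphi(z(t))=f(\Sigma+t\Delta)$.

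Each weight is multiplied by $w_i/w_j$, $w_i$, or $1/w_j$, so $\|\dot z(0)\|_2\le1+2\ell\|Z\|_2\|z\|_2$. Since $\dot z(0)$ is in the tangent cone of $\Omega$, we have
$-{\rm D}f(\Sigma)[\Delta]=-\nabla\varphi(z)^\top\dot z(0)\le\chi_\Omega(z)\|\dot z(0)\|_2$.
\end{proof}

For a normalized model, define
\begin{gather}
\sigma:=\one^\top Z\one,\qquad\rho:=1/(2\ell\sigma),\nonumber\\
M:=2\sqrt\sigma\,(\|B\|_\F+\rho)(\|C\|_\F+\rho),\nonumber\\
L(z):=17M(M+\|G\|)/\rho^2 .\label{eq:L}
\end{gather}
This number is positive whether or not the model is controllable or observable.

\begin{theorem}\label{thm:step}
Let $z\in\Omega$ be stable, $L:=L(z)$, and $z^+:={\rm proj}_\Omega(z-\nabla\varphi(z)/L)$. Then $z^+$ is stable, and the corresponding model $\Sigma^+$ satisfies
\begin{align}
\varphi(z)-\varphi(z^+)&\ge\tfrac L2\|z^+-z\|_2^2,\label{eq:dec}\\
\chi_\Omega(z^+)&\le2L\|z^+-z\|_2,\label{eq:rel}\\
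\chi(\Sigma^+)&\le(3+2\|z\|_2/\rho)\,\chi_\Omega(z^+).\label{eq:chi}
\end{align}
\end{theorem}
\begin{proof}
For ${\rm Re}\,s\ge0$, we have $|R(s)|\le Z$, so $\|R(s)\|_2\le\sigma$. The entries of $e^{At}$ lie in $[0,1]$, so $\|R\|^2\le\sigma$.

A change of $z$ of unit length changes $A$ by at most $\ell$ in the spectral norm. Hence a point of the closed ball of radius $\rho$ about $z$ has state matrix $A+\Theta$ with $\|\Theta R(s)\|_2\le1/2$ for ${\rm Re}\,s\ge0$. This matrix is stable, and its resolvent $\tilde R=R(I-\Theta R)^{-1}$ satisfies $\|\tilde R(s)\|_2\le2\sigma$ and $\|\tilde R\|\le2\sqrt\sigma$. In particular, $\|G_\Sigma\|\le M$ on the ball.

A unit direction in $z$ gives $\|\Delta_A\tilde R(s)\|_2\le1/\rho$, $\|\Delta_B\|_2\le(\|B\|_\F+\rho)/\rho$, and $\|\Delta_C\|_2\le(\|C\|_\F+\rho)/\rho$. So, on the ball, each of the three terms in \eqref{eq:DG} has norm at most $M/\rho$. The second derivative of $G_\Sigma$ in this direction is twice a sum of four terms, each of norm at most $M/\rho^2$. Therefore
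\begin{align*}
\|\nabla\varphi\|_2&\le3M(M+\|G\|)/\rho\le L\rho,\\
\|\nabla^2\varphi\|_2&\le\big(9M^2+8M(M+\|G\|)\big)/\rho^2\le L
\end{align*}
on the ball. The projection is nonexpansive, so $z^+$ lies in the ball and is stable.

The projection also satisfies $-\nabla\varphi(z)-L(z^+-z)\in N_\Omega(z^+)$, and hence $\nabla\varphi(z)^\top(z^+-z)\le-L\|z^+-z\|_2^2$. Together with the Hessian bound, these two facts give \eqref{eq:rel} and \eqref{eq:dec}, respectively. Finally, \eqref{eq:chi} is Lemma \ref{lem:transfer} at $z^+$, where $\|\tilde R(0)\|_2\le2\sigma$ and $\|z^+\|_2\le\|z\|_2+\rho$.
\end{proof}

\section{Algorithm for solving Problem 2}\label{sec:alg}

Algorithm \ref{alg} takes the steps of Theorem \ref{thm:step}, and it uses Theorem \ref{thm:compact} when $T$ or $d$ becomes large. The pattern, and with it $\Omega$, is updated whenever a node is removed. A gradient step needs one solution of the two large equations \eqref{eq:syl}, and it is void if no node is left. For $\gamma<\infty$, the inequality $d\le\Gamma$ always holds, so no elimination occurs and $f$ is never evaluated.

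\begin{algorithm}[t]
\caption{Projected gradient method with node removal.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\gamma\in(0,\infty]$, $\Sigma^{(0)}\in\cM(\cP_0,\gamma)$, $\eta>0$, and $\Gamma_0\in(0,\infty)$, with $\Gamma_0=\gamma$ if $\gamma<\infty$.
\STATE $\Sigma\leftarrow$ normalization of $\Sigma^{(0)}$, and $\Gamma\leftarrow\Gamma_0$.
\FOR{$k=1,2,\dots$}
\STATE Replace the weights $z$ of $\Sigma$ by ${\rm proj}_\Omega(z-\nabla\varphi(z)/L(z))$, and set $\Sigma^{(k)}:=\Sigma$.
\WHILE{$T>T_\eta$ or $d>\Gamma$}
\IF{$T>T_\eta$}
\STATE Delete a node with the largest $Z_{ii}$ and normalize.
\ELSIF{a candidate $\Sigma'$ has $f(\Sigma')\le f(\Sigma)+\eta$}
\STATE $\Sigma\leftarrow\Sigma'$.
\ELSE
\STATE $\Gamma\leftarrow2d$.
\ENDIF
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Run Algorithm \ref{alg} on any ASPN with any admissible input. Put $F:=f(\Sigma^{(0)})+r\eta$, and define $N$ by \eqref{eq:TN}.
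\begin{enumerate}
\item Each $\Sigma^{(k)}$ belongs to $\cM(\cP_k,\gamma)$ for a Kron reduction $\cP_k$ of $\cP_0$, and $f(\Sigma^{(k)})\le f(\Sigma^{(j)})+r\eta$ for $j\le k$. For large $k$, $\cP_k$ is a fixed pattern $\cP_*$ and $f(\Sigma^{(k)})$ is nonincreasing.
\item The whole sequence converges, with finite length, to a stationary point $\Sigma^*$ of $f$ on $\cM(\cP_*,\gamma)$. Moreover, $\|\Sigma^{(k)}-\Sigma^*\|_\F=O(k^{-\beta})$ for some $\beta>0$.
\item There is $\Lambda<\infty$ such that, for every $\delta>0$, at most $1+\Lambda/\delta^2$ indices $k\ge1$ satisfy $\chi(\Sigma^{(k)})>\delta$.
\item Suppose that $\gamma<\infty$ or that $\cP_0$ is transitive. Then, under the identification of Remark \ref{rem:pad}, every iterate is feasible for Problem 2 and $\Sigma^*$ is a stationary point of Problem 2. The constant $\Lambda$ is bounded by a universal polynomial in $r$, $p$, $N$, $\|G(0)\|_\F$, $1/\eta$, $\Gamma_0$, and, if $\gamma=\infty$, $\|\dot g\|_{L^2}$. This bound does not involve $n$.
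\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Statement 1).} Gradient steps keep the model feasible and normalized and do not increase $f$, by Theorem \ref{thm:step}. Lines 6 and 8 remove at least one node, so they are executed at most $r$ times in total. Each execution increases $f$ by at most $\eta$, by 1) of Theorem \ref{thm:compact} or by the test in line 7. Line 10 ends the while loop, so this loop is finite. This proves 1), and $f\le F$ throughout.

By 2) of Theorem \ref{thm:compact}, line 10 is reached only if $d<\Gamma_*$. Thus $\Gamma\le\bar\Gamma$, where $\bar\Gamma:=\gamma$ if $\gamma<\infty$ and $\bar\Gamma:=\max\{\Gamma_0,2\Gamma_*\}$ otherwise. Every gradient step after the first therefore starts in $\cK(\cP,\bar\Gamma)$, where $\cP$ is the current pattern. The model without nodes is stationary, so we disregard it below.

\emph{Statement 3).} On $\cK(\cP,\bar\Gamma)$, Lemma \ref{lem:basic} gives
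\begin{align}
1/\bar\Gamma\le\sigma\le rT_\eta,\qquad\|z\|_2\le\sqrt r\,\bar\Gamma+2N\sqrt{pT_\eta}.\label{eq:bounds}
\end{align}
Hence $\rho\le\bar\Gamma$ and $1/\rho\le2\ell rT_\eta$. Consequently $L(z)\le\bar L$ and $3+2\|z\|_2/\rho\le\bar K$, where $\bar L$ and $\bar K$ are universal polynomials in $r,p,N,T_\eta,\bar\Gamma$. By \eqref{eq:dec}--\eqref{eq:chi}, step $k\ge2$ decreases $f$ by at least $\chi(\Sigma^{(k)})^2/(8\bar L\bar K^2)$. The decreases of all gradient steps sum to at most $F\le N^2/2$. So 3) holds with
\begin{align}
\Lambda=4\bar L\bar K^2N^2.\label{eq:Lambda}
\end{align}

\emph{Statement 2).} With compactness established, we can follow the argument of \cite{attouch,bolte}. For large $k$, no node is removed, and the weights $z_k$ of $\Sigma^{(k)}$ lie in $\cK(\cP_*,\bar\Gamma)$. On this compact set, $L$ lies between two positive constants. Put $s_k:=\|z_{k+1}-z_k\|_2$ and $\varepsilon_k:=\varphi(z_k)-\lim_j\varphi(z_j)$. With positive constants $c_1,c_2,\dots$, we have
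\begin{align*}
\varepsilon_k-\varepsilon_{k+1}\ge c_1s_k^2,\qquad\chi_\Omega(z_k)\le c_2s_{k-1}.
\end{align*}
So $s_k\to0$. Since $N_\Omega$ has a closed graph, every cluster point $\bar z$ satisfies $\chi_\Omega(\bar z)=0$. It is stable, and it is stationary by Lemma \ref{lem:transfer}. If some $\varepsilon_k$ is zero, the sequence is eventually constant. We assume that this is not the case.

We use the following {\L}ojasiewicz inequality \cite[Theorem 3.1]{bdl}. If $h$ is semialgebraic and continuous on its closed domain, and $0\in\partial h(\bar z)$, then $|h(z)-h(\bar z)|^\theta\le c\,\dist(0,\partial h(z))$ near $\bar z$ for some $c>0$ and $\theta\in(0,1)$. Apply it to $\varphi$ restricted to the intersection of $\Omega$ with a small closed ball about a cluster point. Finitely many of the resulting neighborhoods cover the set of cluster points. Hence, for some $\theta\in(1/2,1)$ and all large $k$, we have $\varepsilon_k\le1$ and $\varepsilon_k^\theta\le c_3s_{k-1}$. By concavity,
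\begin{align*}
\varepsilon_k^{1-\theta}-\varepsilon_{k+1}^{1-\theta}\ge(1-\theta)\frac{\varepsilon_k-\varepsilon_{k+1}}{\varepsilon_k^\theta}\ge\frac{s_k^2}{c_4s_{k-1}}.
\end{align*}
Thus $2s_k\le s_{k-1}+c_4(\varepsilon_k^{1-\theta}-\varepsilon_{k+1}^{1-\theta})$, and summation gives
\begin{align}
\sum_{j\ge k}s_j\le s_{k-1}+c_4\varepsilon_k^{1-\theta}\le c_5\varepsilon_{k-1}^{1-\theta}.\label{eq:len}
\end{align}
So the sequence has finite length and converges.

For the rate, note that $\varepsilon_{k-1}-\varepsilon_k\ge c_6\varepsilon_k^{2\theta}$. Hence $\varepsilon_k^{1-2\theta}-\varepsilon_{k-1}^{1-2\theta}$ is at least $(2\theta-1)4^{-\theta}c_6$ if $\varepsilon_{k-1}\le2\varepsilon_k$, and at least $2^{2\theta-1}-1$ otherwise. Therefore $\varepsilon_k=O(k^{-1/(2\theta-1)})$, and \eqref{eq:len} gives $\beta=(1-\theta)/(2\theta-1)$.

\emph{Statement 4).} If $\gamma<\infty$, no elimination occurs. If $\cP_0$ is transitive, eliminations add no edge. In both cases Remark \ref{rem:pad} applies to every $\cP_k$. The polynomial bound follows from \eqref{eq:Lambda}, \eqref{eq:TN}, and \eqref{eq:Gamma}.
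\end{proof}

\begin{remark}
The parameter $\eta$ does not affect the exactness of the stationarity of $\Sigma^*$, and it is not used until the first step $z_0\mapsto z_1$ has been taken. If $z_1=z_0$, the normalized initial model is already stationary. Otherwise, one may take $\eta=L(z_0)\|z_1-z_0\|_2^2/(4r)$. Then \eqref{eq:dec} and statement 1) show that all iterates with $k\ge1$, and their limit, have strictly smaller error than $\Sigma^{(0)}$.
\end{remark}

\begin{remark}
Every state matrix in Problem 1 has its eigenvalues in ${\rm Re}\,s\le-\epsilon$ \cite[Theorem 1]{sato}. Any model with this margin has $T\le r/\epsilon$. Thus, if $\eta\le5r\epsilon\|G(0)\|_\F^2$, line 6 acts only on models that are closer to instability than Problem 1 permits.
\end{remark}

\section{Examples}\label{sec:ex}

Both examples are analytical. They have $G(s)=I_2/(s+1)$, so that $\|G\|=1$ and $\langle G,G_\Sigma\rangle=\tr G_\Sigma(1)$.

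\subsection{Comparison with Problem 1}

Let $K\ge1$, and take
\begin{align*}
A_o=\diag\left(-I_2,\begin{pmatrix}-2K-1&2K\\2K&-2K-1\end{pmatrix}\right)
\end{align*}
and $C_o=B_o^\top=(I_2\ \ 0)$. For the clusters $\{1,3\},\{2,4\}$ and $\alpha=0$, formula \eqref{eq:cluster} gives the normalized model
\begin{align*}
A^{(0)}=\begin{pmatrix}-K-1&K\\K&-K-1\end{pmatrix},\ B^{(0)}=\tfrac12I_2,\ C^{(0)}=I_2.
\end{align*}

\begin{proposition}
Let $K+1\le\gamma<\infty$. For every admissible $\epsilon$, each feasible point of Problem 1 satisfies $\|G-G_\Sigma\|^2\ge1/2-2/K$. For $\eta\le1/2$, the limit of Algorithm \ref{alg} satisfies $G_{\Sigma^*}=G$.
\end{proposition}
\begin{proof}
Here $\mu_1=-1$ and $v_1w_1^\top=\one\one^\top/2$. A feasible $A$ of Problem 1 therefore has $\tr A<-2K$. Its eigenvalues $-\lambda_1,-\lambda_2$ are real, and one of them is below $-K$.

We may assume $G_\Sigma\ne0$. Take a minimal realization $(A_1,B_1,C_1)$ of $G_\Sigma$ with $A_1+A_1^\top+B_1B_1^\top=0$, and put $S:=(I-A_1)^{-1}$. Then
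\begin{align*}
\|G-G_\Sigma\|^2=1-2\tr(C_1SB_1)+\|C_1\|_\F^2\ge1-\|SB_1\|_\F^2.
\end{align*}
Schur's inequality for the eigenvalues of $S$ gives
\begin{align*}
\|SB_1\|_\F^2=2\tr S-2\|S\|_\F^2\le\sum_i\frac{2\lambda_i}{(1+\lambda_i)^2}\le\frac12+\frac2K.
\end{align*}
This proves the first claim.

Gradient steps commute with the simultaneous exchange of the two nodes, inputs, and outputs. Until a node is deleted, $B$ and $C$ thus remain multiples of $I_2$, say with $CB=\kappa I_2$. The matrix $A$ keeps the eigenvectors $(1,\pm1)^\top$, with eigenvalues $-\lambda_1\ge-\lambda_2$. Hence
\begin{align*}
2f=1+\sum_{i=1}^2\Big(\frac{\kappa^2}{2\lambda_i}-\frac{2\kappa}{1+\lambda_i}\Big).
\end{align*}
Initially $2f<5/8$. The inequality $2f\le5/8$ implies $\kappa^2/(2\lambda_1)-4\kappa+3/8\le0$, so $\kappa>0$ and $\lambda_1\ge3/64$. Then $T\le128/3<40/\eta=T_\eta$, and no node is ever deleted.

The limit is therefore stationary in $(\kappa,\lambda_1,\lambda_2)$ under the constraints $\lambda_1\le\lambda_2$ and $\lambda_1+\lambda_2\le2\gamma$. Put $\omega_i:=2\lambda_i/(1+\lambda_i)$. The condition in $\kappa$ is $\sum_i(\kappa-\omega_i)/\lambda_i=0$, so $\omega_1\le\kappa\le\omega_2$. The derivative in $\lambda_i$ has the sign of $\omega_i^2-\kappa$.

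It is feasible to decrease $\lambda_2$, together with $\lambda_1$ if they are equal. Thus $\omega_2^2\le\kappa\le\omega_2$, so $\lambda_2\le1$ and the constraint involving $\gamma$ is inactive. It is then feasible to increase $\lambda_1$, together with $\lambda_2$ if they are equal. Thus $\omega_1^2\ge\kappa\ge\omega_1$, so $\lambda_1\ge1$. We conclude that $\lambda_1=\lambda_2=\kappa=1$.
\end{proof}

\subsection{Need for a change of pattern when $\gamma=\infty$}

Take $A_o=-I_5+e_5e_4^\top$, $B_o=(e_1+e_3,\ e_2)$, and $C_o=(e_1+e_5,\ e_2)^\top$, with the clusters $\{1,2\},\{3,4\},\{5\}$. In the resulting pattern $\cP_0$, node 1 is joined to both inputs and both outputs. The other edges form the path $u_1\to2\to3\to y_1$.

\begin{proposition}
For this network, the infimum of Problem 0 is zero and is not attained. There is $f_1>0$ such that Problem 0 has no stationary point with $f<f_1$.
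\end{proposition}
\begin{proof}
Node 1 can realize $G_{22}$. The path can realize $K/((s+K)(s+1))$, which tends to $G_{11}$ in $H^2$ as $K\to\infty$. So the infimum is zero. However, $G_\Sigma=G$ would force $CB=I_2$, whereas $CB=Ce_1e_1^\top B$ has rank at most one on $\cP_0$.

Partition $\cM(\cP_0,\infty)$ according to which weights are positive. Each of the finitely many parts is an open semialgebraic subset of a coordinate subspace. A stationary point is a critical point of $f$ on its part. The critical values form a semialgebraic subset of $\mathbb R$, which has measure zero by Sard's theorem and is therefore finite. It does not contain zero.
\end{proof}

If $f(\Sigma^{(0)})+r\eta<f_1$, no method that obeys the error bound in 1) of Theorem \ref{thm:main} can converge to a stationary point of Problem 0. Hence the hypothesis ``$\gamma<\infty$ or $\cP_0$ is transitive'' cannot be omitted from Theorem \ref{thm:exist} or from 4) of Theorem \ref{thm:main}.

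\section{Concluding Remarks}\label{sec:con}

We showed that a reduced positive network of bounded error can degenerate only through nodes that are cheap to remove. This gave the existence of optimal models, and a method that converges from every initial model without the box and the hypotheses of \cite{sato}.

Theorem \ref{thm:main} concerns a new algorithm, and we do not claim that the iterates of the method in \cite{sato} are always bounded. Our limit is first-order stationary, need not be a global minimizer, and may use fewer than $r$ nodes. The step size \eqref{eq:L} is a worst-case bound that we have not tested numerically. It remains open whether $\Lambda$ can be made polynomial for nontransitive patterns when $\gamma=\infty$.

\appendix

\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}

We use the following standard facts \cite[Chapter 6]{berman}. A Metzler matrix $A$ has $e^{At}\ge0$ for $t\ge0$. It is stable if and only if it is invertible and $Z=-A^{-1}\ge0$. In that case $Z=\int_0^\infty e^{At}dt$, so $|R(s)|\le Z$ for ${\rm Re}\,s\ge0$. Moreover, every principal submatrix $A_{JJ}$ is stable, with $0\le-A_{JJ}^{-1}\le Z_{JJ}$.

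The $(i,i)$ entry of $-AZ=I$ gives $1\le-A_{ii}Z_{ii}\le dZ_{ii}$. By block inversion, $Z-Ze_ie_i^\top Z/Z_{ii}$ is $-A_{JJ}^{-1}$ bordered by zeros, where $J$ is the complement of $\{i\}$. This yields the known path product inequality for inverse M-matrices \cite{johnson}:
\begin{align}
Ze_ie_i^\top Z\le Z_{ii}Z.\label{eq:path}
\end{align}
Summing over $i$ gives $Z^2\le TZ$. For $s\ge0$, we have $R(s)=Z-sZR(s)\ge Z-sZ^2$, and \eqref{eq:res} follows.

Now let the model be normalized. Then $\one^\top A\le0$, so $\one^\top e^{At}\le\one^\top$. Also $\one^\top CZ=\one^\top$, and multiplying \eqref{eq:path} by $\one^\top C$ gives $Z_{ij}\le Z_{ii}$. Inequalities \eqref{eq:res} and \eqref{eq:point} at $s=1/(2T)$ give $\|G_\Sigma(0)\|_\F\le2\sqrt T\|G_\Sigma\|$. Since $B\ge0$ and $\one^\top B=\one^\top G_\Sigma(0)$, we obtain \eqref{eq:B}.

Finally, bounds on $T$, $d$, and $\|B\|_\F$ bound $A$, $B$, $C$, and $Z$. A limit of such quadruples satisfies $-AZ=I$ with $A$ Metzler and $Z\ge0$, so it is stable. The other conditions are closed. \qed

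\subsection{Proof of Theorem \ref{thm:compact}}\label{app:compact}

If $f(\Sigma)\le F$, then $\|G_\Sigma\|\le N$ and $\|G-G_\Sigma\|\le N$. Statement 3) thus follows from Lemma \ref{lem:basic} and the continuity of $f$.

\subsubsection{Proof of statement 1)}
Let $\Sigma'$ be the model with node $i$ deleted, and put $R_J(s):=(sI-A_{JJ})^{-1}$. Block inversion gives
\begin{gather*}
H:=G_\Sigma-G_{\Sigma'}=U\,R_{ii}\,V,\\
U:=Ce_i+C_JR_JA_{Ji},\qquad V:=e_i^\top B+A_{iJ}R_JB_J.
\end{gather*}
The entries of $U$ and $V$ are Laplace transforms of nonnegative measures. The function $R_{ii}$ is the transform of $(e^{At})_{ii}\in[0,1]$. Hence the impulse response of $H$ lies between $0$ and $W:=U(0)V(0)$ at all times. Both $G$ and $G_{\Sigma'}$ have nonnegative impulse responses, so
\begin{align*}
\langle G-G_{\Sigma'},H\rangle\le\langle G,H\rangle\le\|G(0)\|_\F\|W\|_\F.
\end{align*}

Apply \eqref{eq:res} to $A$ and to $A_{JJ}$, noting that $\tr(-A_{JJ}^{-1})\le T$. This gives $H(s)\ge(1-sT)^3Z_{ii}W$ for $0\le s\le1/T$. Take $s=1/(7T)$ in \eqref{eq:point}. Since $\frac27(\frac67)^6>\frac1{10}$ and $Z_{ii}\ge T/r$, we get $\|H\|^2\ge T\|W\|_\F^2/(10r^2)$. Therefore
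\begin{align*}
f(\Sigma')-f(\Sigma)&=\langle G-G_{\Sigma'},H\rangle-\tfrac12\|H\|^2\\
&\le\|G(0)\|_\F\|W\|_\F-\frac{T\|W\|_\F^2}{20r^2}\\
&\le5r^2\|G(0)\|_\F^2/T\le\eta.
\end{align*}

\subsubsection{Error of one elimination}

\begin{lemma}\label{lem:el}
Let $\Sigma$ be normalized, and use the notation of \eqref{eq:el}. Then $\Sigma':={\rm el}(\Sigma)$ is a normalized model on the pattern with $i$ eliminated, with $T(\Sigma')\le2T$ and $\one^\top\hat B\le\one^\top B$. Put $D:=cb^\top$ and $\beta_l:=\one^\top Be_l$. For all real $\omega$,
\begin{align}
|(G_\Sigma-G_{\Sigma'}-D)_{kl}(\ii\omega)|\le2\beta_l\min\big\{1,|\omega|\sqrt{T/d}\big\}.\label{eq:elerr}
\end{align}
\end{lemma}
\begin{proof}
The signs and the pattern are clear from \eqref{eq:el}. Equation \eqref{eq:normal} gives $\one^\top a+\one^\top c=1$. Hence $\one^\top\hat A+\one^\top\hat C=0$ and $\one^\top\hat B+\one^\top D=\one^\top B$. Since $\hat A$ is a Schur complement of $A$, we have $-(\hat AE^{-1})^{-1}=EZ_{JJ}\ge0$, so $\Sigma'$ is stable. Also $A_{ij}\le-A_{jj}\le d$ for $j\in J$, so $E\le2I$ and $T(\Sigma')\le2T$.

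On the imaginary axis, $|(G_\Sigma)_{kl}|\le\beta_l$ and $|(G_{\Sigma'})_{kl}|+D_{kl}\le\one^\top\hat Be_l+\one^\top De_l=\beta_l$. This gives the bound $2\beta_l$.

For the other bound, fix $k$, $l$, and $s=\ii\omega$, and put
\begin{align*}
\psi^\top:=e_k^\top CR(s),\quad x:=ZBe_l,\quad\xi:=(sE-\hat A)^{-1}\hat Be_l.
\end{align*}
Then $|\psi|\le\one$. The equation $Ax+Be_l=0$ gives $\hat Ax_J+\hat Be_l=0$, so $|\xi|\le x_J$. Its $i$th row and Lemma \ref{lem:basic} give
\begin{align}
v^\top x_J\le x_i\le T\beta_l.\label{eq:mass}
\end{align}

Column $i$ of $\psi^\top(sI-A)=e_k^\top C$ reads $\psi_J^\top a+c_k=(1+s/d)\psi_i$. Using this and column $j\in J$, we find that the $j$th entry of $\psi_J^\top(sE-\hat A)-e_k^\top\hat C$ is $sv_j(\psi_j-\psi_i)$. Multiplying by $\xi$, we obtain
\begin{align}
(G_\Sigma-G_{\Sigma'}-D)_{kl}=s\sum_{j\in J}v_j(\psi_j-\psi_i)\xi_j-\frac sd\psi_ib_l.\label{eq:id}
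\end{align}

We bound the sum by the usual Dirichlet form computation for a Markov generator. By \eqref{eq:normal}, every node $j$ satisfies
\begin{align*}
s\psi_j=\sum_{h\ne j}A_{hj}(\psi_h-\psi_j)+\sum_{k'}C_{k'j}(\delta_{kk'}-\psi_j),
\end{align*}
where $\delta_{kk'}$ is the Kronecker symbol. Multiply by $2\bar\psi_j$ and take real parts. Since ${\rm Re}\,s=0$, this gives
\begin{align*}
\sum_hA_{hj}|\psi_h|^2+C_{kj}={}&\sum_{h\ne j}A_{hj}|\psi_h-\psi_j|^2\\
&+\sum_{k'}C_{k'j}|\delta_{kk'}-\psi_j|^2.
\end{align*}
Now multiply by $x_j$ and sum over $j$. The left side becomes $(Cx)_k-\sum_hB_{hl}|\psi_h|^2\le\beta_l$. Keeping only the terms with $h=i$ on the right, we get
\begin{align}
d\sum_{j\in J}v_jx_j|\psi_i-\psi_j|^2\le\beta_l.\label{eq:energy}
\end{align}
By \eqref{eq:mass}, \eqref{eq:energy}, and the Cauchy--Schwarz inequality, the sum in \eqref{eq:id} has modulus at most $\beta_l\sqrt{T/d}$. The same bound holds for $\psi_ib_l/d$, because $1/d\le T$.
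\end{proof}

\subsubsection{Proof of statement 2) for general patterns}
Suppose that no $\Gamma_*$ exists. Then there are normalized models $\Sigma_\nu$ with $f\le F$, $T\le T_\eta$, and $d\to\infty$, all of whose successive eliminations increase $f$ by more than $\eta$. We may assume that they have the same number $q$ of nodes.

Since $d({\rm el}^q(\Sigma_\nu))=0$, there is a least $j\ge1$ with $\liminf_\nu d({\rm el}^j(\Sigma_\nu))<\infty$. By \eqref{eq:B} and Lemma \ref{lem:el}, the quantities $T$ and $\one^\top B$ are uniformly bounded over all the eliminations. By Lemma \ref{lem:basic}, after passing to a subsequence, ${\rm el}^j(\Sigma_\nu)$ converges to a model $\hat\Sigma$. In particular, its transfer function $\hat G_\nu$ tends to $G_{\hat\Sigma}$ in $H^2$ and pointwise.

Each of the first $j$ eliminations is applied to a model with $d\to\infty$. By \eqref{eq:elerr}, there are constant matrices $D_\nu$ such that $G_{\Sigma_\nu}-\hat G_\nu-D_\nu\to0$ uniformly on bounded parts of the imaginary axis. Taking $L^2$ norms over $|\omega|\le\omega_0$ gives
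\begin{align*}
\sqrt{\omega_0/\pi}\ \limsup_\nu\|D_\nu\|_\F\le N+\|G_{\hat\Sigma}\|.
\end{align*}
As $\omega_0$ is arbitrary, $D_\nu\to0$. Hence $G_{\Sigma_\nu}\to G_{\hat\Sigma}$ pointwise on the imaginary axis. Fatou's lemma now gives
\begin{align*}
\lim_\nu f({\rm el}^j(\Sigma_\nu))=f(\hat\Sigma)\le\liminf_\nu f(\Sigma_\nu),
\end{align*}
which is a contradiction.

\subsubsection{Proof of statement 2) for transitive patterns}
For $h\in L^2(0,\infty)$, put $(\mathcal Sh)(t):=\int_0^\infty h(t+\tau\theta)e^{-\theta}d\theta$. The operator $\mathcal S$ is an average of left shifts. So it is a contraction, and $\|g-\mathcal Sg\|_{L^2}\le\tau\|\dot g\|_{L^2}$. Let $g_0$ and $g_1$ be the impulse responses of $\Sigma$ and $\Sigma'={\rm el}(\Sigma)$. The candidate $\Sigma''$ in \eqref{eq:smooth} has impulse response $\mathcal Sg_1$.

The inverse Fourier transform of $D/(1-\ii\tau\omega)$ vanishes for $t>0$. Hence $\mathcal S(g_0-g_1)$ is the restriction to $t>0$ of the function with Fourier transform $(G_\Sigma-G_{\Sigma'}-D)(\ii\omega)/(1-\ii\tau\omega)$. Put $\kappa:=\sqrt{T/d}$, so that $T\kappa=\tau^4$. By \eqref{eq:elerr} and \eqref{eq:B},
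\begin{align*}
\|\mathcal S(g_0-g_1)\|_{L^2}^2&\le\frac{4p\sum_l\beta_l^2}{2\pi}\int_{-\infty}^\infty\frac{\min\{1,\kappa^2\omega^2\}}{\tau^2\omega^2}d\omega\\
&=\frac{8p\kappa\sum_l\beta_l^2}{\pi\tau^2}\le(4pN\tau)^2.
\end{align*}
Write $g-\mathcal Sg_1=(g-\mathcal Sg)+\mathcal S(g-g_0)+\mathcal S(g_0-g_1)$. Then
\begin{align*}
\|G-G_{\Sigma''}\|\le\|G-G_\Sigma\|+\zeta,\quad\zeta:=(\|\dot g\|_{L^2}+4pN)\tau.
\end{align*}
If $T\le T_\eta$ and $d\ge\Gamma_*$ with $\Gamma_*$ as in \eqref{eq:Gamma}, then $\zeta\le\eta/(\eta+N+1)$. Therefore $f(\Sigma'')-f(\Sigma)\le N\zeta+\zeta^2/2\le\eta$. \qed

\end{document}
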